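# How Accurately Can Kernel Target Alignment Be Estimated Under Interval Uncertainty: Optimal Algorithms and Computational Complexity

Claude

*Autonomous unpublished manuscript*

**Summary.** When data points are known only up to intervals, the kernel target alignment (KTA) has a range $[\underline A,\overline A]$ of possible values. Nguyen, Ho, and Kreinovich showed that the exact computation of this range is NP-hard. We ask how accurately the range can be estimated, and we answer this question for piecewise-linear feature maps. If the best possible alignment is $c$, then data with alignment at least $c/\sqrt{2-c^2}-\varepsilon$ can be found in polynomial time, provided that the number of linear pieces per data point is bounded. For every $c\in(0,1)$, beating this curve is NP-hard. Hence, unless P = NP, the optimal accuracy for $\overline A$ is $\frac12(\sqrt[3]2-1)^{3/2}\approx0.0663$. For $\underline A$, no efficient algorithm guarantees a better accuracy than the constant answer $1/2$. With arbitrarily many pieces, our algorithm takes quasi-polynomial time, and this is essentially optimal under the Exponential Time Hypothesis.

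## 1 Formulation of the Problem

*KTA under interval uncertainty.* Consider points $x^{(1)},\dots,x^{(n)}\in\mathbb R^d$ with classes $y_i=\pm1$, a feature map $\phi:\mathbb R^d\to\mathbb R^N$, and the kernel matrix $k_{ij}=\langle\phi(x^{(i)}),\phi(x^{(j)})\rangle$. The KTA [6] is the cosine of the angle between the matrices $(k_{ij})$ and $(y_iy_j)$:

$$A=\frac{\sum_{i,j}k_{ij}y_iy_j}{n\sqrt{\sum_{i,j}k_{ij}^2}}\in[0,1].$$

Each $x^{(i)}$ is only known to lie in a box $\mathbf x^{(i)}$. We assume that the denominator never vanishes on these boxes. The smallest and largest possible values of $A$ are denoted by $\underline A$ and $\overline A$.

*What is known.* In [15], computing $\underline A$ is proved NP-hard by a reduction with $d=1$ and a piecewise-linear $\phi$ that depends on the instance. All the resulting instances have $0\le\underline A\le1/n$. That proof therefore does not exclude an efficient estimate with, say, two correct decimal digits. It also does not address $\overline A$.

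Approximation has been studied for the alignment of exactly known data [4], and for choosing the classes when the kernel matrix is fixed [11]. We know of no published approximation threshold for either endpoint of the range.

*The question.* What is the best accuracy with which an efficient algorithm can estimate $\underline A$ and $\overline A$?

*How the input is given.* As in the reduction from [15], the map $\phi$ is piecewise linear and is part of the input. Each box is given as a union of at most $r$ simplices on which $\phi$ is affine. The vertices and their images are rational. The dimension $d$ is fixed, the dimension $N$ is arbitrary, and $L$ denotes the length of the input.

*A convenient reformulation.* Put $z_i=y_i\phi(x^{(i)})$. This vector ranges over a set $S_i$ which is a union of at most $r$ *pieces*, each the convex hull of at most $d+1$ points. Define

$$\mu(z)=\frac1n\sum_iz_i,\qquad M(z)=\frac1n\sum_iz_iz_i^T,\qquad D(z)=\frac1{n^2}\sum_i\|z_i\|^4.$$

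For matrices, $\|\cdot\|$ is the Frobenius norm. Then

$$\|M(z)\|^2=\frac1{n^2}\sum_{i,j}\langle z_i,z_j\rangle^2,\qquad A=\frac{\|\mu(z)\|^2}{\|M(z)\|}.\tag{1}$$

Note that $D(z)$ is the diagonal part of the sum in (1).

*The answer.* It is described by the function

$$g(c)=\frac{c}{\sqrt{2-c^2}}.$$

Geometrically, passing from the cosine $c$ to the cosine $g(c)$ multiplies the tangent of the angle by $\sqrt2$.

## 2 How to Estimate the Best-Case Alignment: An Algorithm

*Main idea.* We replace each $z_i$ by a probability distribution, which makes the denominator convex. We then linearize the numerator by using a small sample from the optimal solution. Finally, we round the distributions independently.

Enumerating samples is a known technique for dense problems [2, 12]. Here the kernel values are unbounded, so we truncate them and use the denominator to control the error. Independent rounding is known to cost a factor of 2 in quadratic load balancing [3]. Here it costs only the diagonal term $D$, which turns out to be at most about $1-c^2$.

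**Theorem 1.** *For fixed $d$ and $\varepsilon>0$, a deterministic algorithm finds, in time $L^{O(\log 2r)}$, points $x^{(i)}\in\mathbf x^{(i)}$ for which $A\ge g(\overline A)-\varepsilon$. In particular, for fixed $r$ the time is polynomial.*

**Proof.** Let $c=\overline A$, and fix a small rational $\eta\in(0,1/10)$. The constants in $O(\eta)$ are absolute. The algorithm tries every value of each guess described below and returns the best result. It thus suffices to analyze the correct guesses.

*Step 1: scaling and discretization.* Let $z^\circ$ be optimal. Some $S_i$ does not contain 0, and its distance from 0 is then at least $2^{-\mathrm{poly}(L)}$. Since $\|M(z)\|\ge\|z_i\|^2/n$, we have $2^{-\mathrm{poly}(L)}\le\|M(z^\circ)\|\le2^{\mathrm{poly}(L)}$.

Scaling $\phi$ does not change $A$. After guessing one of polynomially many powers of $1+\eta$ as the scale, we may assume that $1\le\|M(z^\circ)\|\le1+3\eta$. In particular, $\|z_i^\circ\|^2\le2n$.

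The linear span of each piece has dimension at most $d+1$. In this span, take a rational grid of polynomial size that approximates every vector of length at most $\sqrt{2n}$ within $\eta/n$. Replace each grid point by its nearest point in the piece. This gives finite lists $T_i\subseteq S_i$.

Projection onto a convex set does not increase distances, so there are $z_i^*\in T_i$ with $\|z_i^*-z_i^\circ\|\le\eta/n$. Write $\mu^*,M^*,D^*$ for the values at $z^*$. Then $\|M^*-M(z^\circ)\|\le3\eta$, and

$$1-3\eta\le\|M^*\|\le1+6\eta,\qquad\|\mu^*\|^2\ge c-O(\eta).$$

If $n\le\eta^{-2}$, we try all selections from the lists and obtain $A\ge c-O(\eta)$. From now on, let $n>\eta^{-2}$.

*Step 2: the diagonal is small.* Apply the Cauchy–Schwarz inequality separately to the diagonal and off-diagonal terms of $\|\mu^*\|^2=n^{-2}\sum_{i,j}\langle z_i^*,z_j^*\rangle$. We get

$$\|\mu^*\|^2\le\sqrt{D^*/n}+\sqrt{\|M^*\|^2-D^*}.$$

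The first term on the right is $O(\eta)$. Hence

$$D^*\le1-c^2+O(\eta).\tag{2}$$

*Step 3: a convex relaxation.* Let $p=(p_1,\dots,p_n)$, where $p_i$ is a distribution on $T_i$. Let $\mu(p),M(p),D(p)$ be the expectations of $\mu(z),M(z),D(z)$ when $z_i\sim p_i$. All three are linear in $p$.

Guess a multiple $D_0$ of $\eta$ with $D^*+\eta\le D_0\le D^*+2\eta$, and put

$$P=\{p:\ \|M(p)\|\le1+7\eta,\ D(p)\le D_0\}.$$

The point $p^*$ concentrated on $z^*$ satisfies both constraints with slack $\eta$. So, within the affine hull of the product of the probability simplices, $P$ contains a ball of radius $2^{-\mathrm{poly}(L)}$. The ellipsoid method [9] can therefore find, in polynomial time, a point of $P$ that maximizes a given rational linear function within $\eta$.

*Step 4: linearizing the numerator.* Let $[t]$ be the point of $[-1/\eta,1/\eta]$ nearest to $t$. Then $|t-[t]|\le\eta t^2$. For independent uniform indices $j_1,\dots,j_s$, define

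$$F(u)=\frac1n\sum_{j=1}^n[\langle u,z_j^*\rangle],\qquad\widehat F(u)=\frac1s\sum_{l=1}^s[\langle u,z_{j_l}^*\rangle].$$

Write $F(p)=\frac1n\sum_i\mathbb E_{u\sim p_i}F(u)$, and similarly $\widehat F(p)$. For every $p\in P$,

$$|F(p)-\langle\mu(p),\mu^*\rangle|\le\eta\,\mathrm{tr}(M(p)M^*)\le3\eta.\tag{3}$$

We use two standard facts of Vapnik–Chervonenkis theory [7, Chapters 3–4].

- The positivity sets of the functions from a $k$-dimensional linear space cut at most $(s+1)^k$ subsets out of any $s$ points.
- Suppose that a family of sets cuts at most $B$ subsets out of any $s$ points. Then, for an independent sample of size $s$, the expected largest deviation of a set's frequency from its probability is at most $3\sqrt{\ln(2B)/s}$.

By the first fact, the sets $\{v:\langle u,v\rangle>\tau\}$ with $u\in S_i$ and $\tau\in\mathbb R$ have $B\le r(s+1)^{d+2}$. Since $[t]=-1/\eta+\int_{-1/\eta}^{1/\eta}\mathbf 1_{t>\tau}\,d\tau$, the second fact gives

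$$\mathbb E\sup_{u\in S_i}|\widehat F(u)-F(u)|\le\frac6\eta\sqrt{\frac{\ln\left(2r(s+1)^{d+2}\right)}s}.$$

This is at most $\eta$ for some $s=O_{d,\eta}(\log2r)$. Averaging over $i$, we see that there is a sample for which $|\widehat F(p)-F(p)|\le\eta$ for all $p$.

Guess the $s$ vectors of this sample from the lists; there are $L^{O(\log2r)}$ possibilities. Find $p\in P$ that maximizes $\widehat F(p)$ within $\eta$. Comparing $p$ with $p^*$ and using (3), we get $\langle\mu(p),\mu^*\rangle\ge\|\mu^*\|^2-9\eta$. Thus

$$a:=\|\mu(p)\|^2\ge2\langle\mu(p),\mu^*\rangle-\|\mu^*\|^2\ge c-O(\eta).$$

*Step 5: rounding.* Draw $z_i\sim p_i$ independently. Then $\mathbb E\|\mu(z)\|^2\ge a$. Since the variances of the matrices $z_iz_i^T/n$ add up,

$$\mathbb E\|M(z)\|^2\le\|M(p)\|^2+D(p)\le b:=(1+7\eta)^2+D_0.$$

By (2), $1\le b\le2-c^2+O(\eta)$. The function

$$\Psi(z)=\|\mu(z)\|^2-\frac a2\left(1+\frac{\|M(z)\|^2}b\right)$$

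has nonnegative expectation. It is a sum of terms each involving at most two vectors $z_i$, so its conditional expectations are computable in polynomial time. Fix the $z_i$ one at a time without decreasing the conditional expectation. This produces $z$ with $\Psi(z)\ge0$.

Since $(1+t^2)/2\ge t$, this $z$ satisfies

$$A\ge a/\sqrt b\ge g(c)-O(\eta).$$

We recover $x^{(i)}$ by writing $z_i$ as a convex combination of the vertices of its piece. A sufficiently small $\eta$ proves the theorem. ∎

*Comment: convex sets cause no loss.* Suppose that every $S_i$ is convex, e.g., that $\phi$ is affine on each box. In Step 5, we can then take $z_i$ to be the mean of $p_i$. This gives $\mu(z)=\mu(p)$ and $0\preceq M(z)\preceq M(p)$, hence $A\ge\overline A-O(\eta)$.

## 3 In General, More Accurate Estimation Is NP-Hard

*Motivations.* The loss in Theorem 1 comes from the last step, so one may hope for better rounding. We will show that no efficient method avoids this loss.

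The closest earlier result concerns sets. One chooses a set from each of several lists so as to minimize the sum of the squared loads of the elements. Paccagnan and Gairing [16], building on Feige's partition systems [8], proved that any approximation factor below 2 is NP-hard.

In our notation, a set corresponds to a diagonal projection of large rank, whereas a data point contributes a matrix $z_iz_i^T$ of rank one. We can split a projection into rank-one parts, but each part is then free to make its own choice. The following lemma provides a splitting for which inconsistent choices behave like random ones. It uses the classical construction of mutually unbiased bases from quadratic forms; see, e.g., [5].

**Lemma 1.** *Given $k$-element sets $R_1,\dots,R_Q$ and $\zeta\in(0,1)$, we can construct, in time polynomial in $Q$, $k$, and $1/\zeta$, an integer $m\ge\zeta^{-2}$ and rational vectors $\psi_{o,j}$ ($o\le Q$, $j\le m$) with the following properties.*

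*(a) For each $o$, the vectors $\psi_{o,1},\dots,\psi_{o,m}$ are orthonormal.*

*(b) If $R_o\cap R_{o'}=\emptyset$, then $\psi_{o,j}\perp\psi_{o',j'}$ for all $j,j'$.*

*(c) For $o\ne o'$ and all $X,X'\subseteq\{1,\dots,m\}$,*

$$\left|\frac1m\sum_{j\in X,\,j'\in X'}\langle\psi_{o,j},\psi_{o',j'}\rangle^2-\frac{|X|\,|X'|}{m^2}\cdot\frac{|R_o\cap R_{o'}|}k\right|\le\zeta.$$

**Proof.** Let $k'$ be the smallest power of 4 with $k'\ge2k/\zeta$. Replace each element by $\lfloor k'/k\rfloor$ copies, and pad each set to size $k'$ with elements of its own. Disjoint sets stay disjoint, and the relative sizes of intersections change by at most $\zeta/2$. So it suffices to achieve the error $\zeta/2$ when $k$ is a power of 4.

For each $o$, let $H^o$ be a $\pm1$ Hadamard matrix of order $k$ whose columns are indexed by $R_o$. Let $f$ be the smallest power of 2 exceeding $\max(Qk,2k/\zeta)$. Let $\mathbb F$ be the field of order $f$, and let $\chi(x)=(-1)^{\mathrm{Tr}\,x}$. For $\lambda\in\mathbb F$ and $u\in\mathbb F^2$, define a vector with coordinates indexed by $x\in\mathbb F^2$:

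$$b_{\lambda,u}(x)=f^{-1}\chi(\lambda x_1x_2+u_1x_1+u_2x_2).$$

For fixed $\lambda$, these vectors form an orthonormal basis. Put

$$B_\gamma(u,u')=\chi\big(\gamma(u_1+u_1')(u_2+u_2')\big).$$

For $\lambda\ne\lambda'$, summing first over $x_1$ gives

$$\langle b_{\lambda,u},b_{\lambda',u'}\rangle=f^{-1}B_{1/(\lambda+\lambda')}(u,u').$$

In particular, $B_\gamma/f$ is an orthogonal matrix when $\gamma\ne0$. The sum of the entries of such a $B_\gamma$ over any rectangle $U\times U'$ is therefore at most $f\sqrt{|U||U'|}\le f^3$ in absolute value.

Assign distinct values $\xi_o\in\mathbb F$ to the indices $o$, and distinct nonzero values $\omega_e\in\mathbb F$ to the elements $e$. Let $m=kf^2$. For $j=(t,u)\in\{1,\dots,k\}\times\mathbb F^2$, set

$$\psi_{o,(t,u)}=\frac1{\sqrt k}\sum_{e\in R_o}H^o_{te}\;\mathbf 1_e\otimes b_{\xi_o\omega_e,\,u},$$

where $\mathbf 1_e$ is the coordinate vector of $e$. Properties (a) and (b) are immediate. For $o\ne o'$,

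$$\langle\psi_{o,(t,u)},\psi_{o',(t',u')}\rangle=\frac1{kf}\sum_{e\in R_o\cap R_{o'}}\pm B_{\gamma_e}(u,u'),\qquad\gamma_e=\frac1{(\xi_o+\xi_{o'})\omega_e}.$$

The signs do not depend on $u,u'$, and the $\gamma_e$ are distinct. The square of this expression thus consists of the constant $|R_o\cap R_{o'}|/(kf)^2$ and at most $k^2$ terms $\pm B_\gamma(u,u')/(kf)^2$ with $\gamma\ne0$.

For fixed $t,t'$, the pairs $(u,u')$ that occur in $X\times X'$ form a rectangle. So the nonconstant terms contribute at most $f$ in absolute value. Summing over $t,t'$ and dividing by $m$, we get (c) with error at most $k/f\le\zeta/2$. ∎

*The problem that we reduce from.* An instance of *Label Cover* is a biregular bipartite graph $(V,W,E)$ with a map $\pi_e:\{1,\dots,q\}\to\{1,\dots,q\}$ for each edge. Let $h$ be the degree of the vertices in $W$.

For a labeling $a:V\to\{1,\dots,q\}$, let $\rho_{wb}$ be the fraction of the edges $e=vw$ at $w$ for which $\pi_e(a(v))=b$. The *value* of the instance is $\max_a\operatorname{avg}_w\max_b\rho_{wb}$. A labeling of value 1 is called *perfect*.

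By the PCP and parallel repetition theorems [17, 8], for every $\delta>0$ there is a $q$ for which it is NP-hard, on graphs without parallel edges, to distinguish value 1 (*yes-instances*) from value at most $\delta$ (*no-instances*). In a no-instance, every labeling satisfies

$$\operatorname{avg}_w\sum_b\rho_{wb}^2\le\delta.\tag{4}$$

The same holds for partial labelings, since completing a labeling can only increase the $\rho_{wb}$. The value is always at least $1/h$, so no-instances have $\delta h\ge1$.

*A common construction.* In both proofs below, we assign a $k$-element set $R_o$ to each pair $o=(v,a)$ of a vertex $v\in V$ and a label $a$. We then apply Lemma 1 with $\zeta=\delta/(9q^2|V|)$.

The data points are the $n=m|V|$ pairs $i=(v,j)$. We abbreviate $\psi_{(v,a),j}$ to $\psi_i^a$. Let $e_0,e_1,\dots,e_n$ be new coordinate vectors. We take

$$z_i=\alpha e_0+u_i,\qquad u_i\in\Gamma_i,$$

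where $\alpha>0$ is rational and $\Gamma_i$ is a polygonal line. Each point of $\Gamma_i$ will be a convex combination of $\psi_i^1,\dots,\psi_i^q$ plus a vector $\tau e_i$ with $0\le\tau\le2$.

Polygonal lines can be realized with $d=1$ and with any classes $y_i$. Indeed, take $\mathbf x^{(i)}=[2i,2i+1]$, let $y_i\phi$ traverse the $i$-th line on this interval, and interpolate linearly between the intervals.

Put

$$\beta=\alpha^2\sqrt n,\qquad\theta=n^{-3/2}\Big\|\sum_iu_i\Big\|^2,\qquad\Phi=\frac1n\sum_{i,i'}\langle u_i,u_{i'}\rangle^2.$$

By (a), $\|\sum_iu_i\|\le q|V|\sqrt m+2\sqrt n\le3q\sqrt{|V|n}$. Since $\sqrt n\ge1/\zeta$, this bound and (1) give

$$A=\frac{\beta+\theta}{\sqrt{\beta^2+2\beta\theta+\Phi}},\qquad0\le\theta\le\delta.$$

Consequently,

$$\frac\beta{\sqrt{\beta^2+\Phi}}\le A\le\frac{\beta+\delta}{\sqrt{\beta^2+\Phi}}.\tag{5}$$

Suppose now that the data points $i$ from some set $I$ are given labels $a_i$. Let $p_{(v,a)}$ be the fraction of the $m$ points $(v,j)$ that lie in $I$ and have the label $a$. By (a) and (c),

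$$\left|\frac1n\sum_{\substack{i,i'\in I\\i\ne i'}}\langle\psi_i^{a_i},\psi_{i'}^{a_{i'}}\rangle^2-\frac1{k|V|}\sum_{o\ne o'}p_op_{o'}|R_o\cap R_{o'}|\right|\le q^2|V|\zeta\le\delta.\tag{6}$$

Below, $\mathbb E$ refers to the random partial labeling in which each $v$ independently receives the label $a$ with probability $p_{(v,a)}$, and stays unlabeled with the remaining probability.

**Theorem 2.** *For every $c\in(0,1)$ and $0<\varepsilon<c-g(c)$, there is an $r$ such that, already for $d=1$, it is NP-hard to distinguish $\overline A\ge c$ from $\overline A\le g(c)+\varepsilon$.*

**Proof.** Number the edges at each $w\in W$ from 1 to $h$, and let $\nu(vw)$ be the number of the edge $vw$. Following [8], take

$$R_{(v,a)}=\{(w,x):\ vw\in E,\ x\in\{1,\dots,h\}^q,\ x_{\pi_{vw}(a)}=\nu(vw)\}.$$

Then $k|V|=|W|h^q$. Let $v\ne v'$ be neighbors of $w$. The number of common elements of $R_{(v,a)}$ and $R_{(v',a')}$ with first component $w$ is 0 if $\pi_{vw}(a)=\pi_{v'w}(a')$, and $h^{q-2}$ otherwise.

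Let $\Gamma_i$ consist of the paths

$$\psi_i^a\ \to\ \psi_i^a+2e_i\ \to\ \psi_i^{a+1}+2e_i\ \to\ \psi_i^{a+1},\qquad a=1,\dots,q-1.$$

Thus $r=3(q-1)$. Put $\beta_0=c/\sqrt{1-c^2}$, and choose $\alpha$ so that $\beta_0\le\beta\le\beta_0+\delta$.

*Yes-instances.* For a perfect labeling $a$, the sets $R_{(v,a(v))}$ are pairwise disjoint. By (a) and (b), the vectors $u_{(v,j)}=\psi_{(v,j)}^{a(v)}$ are orthonormal. Hence $\Phi=1$, and (5) gives $A\ge c$.

*No-instances.* Take arbitrary $u_i\in\Gamma_i$. Let $I$ be the set of all $i$ for which $u_i$ has the form $\psi_i^{a_i}+\tau_ie_i$, and let $\sigma=1-|I|/n$. We have $\|u_i\|\ge1$ for $i\in I$, and $\|u_i\|\ge2$ otherwise. So the diagonal terms contribute at least $1+15\sigma$ to $\Phi$.

For distinct $i,i'\in I$, we have $\langle u_i,u_{i'}\rangle=\langle\psi_i^{a_i},\psi_{i'}^{a_{i'}}\rangle$. Apply (6), keeping only the pairs $o,o'$ with different vertices. Let $\sigma_w$ be the fraction of unlabeled neighbors of $w$. The number of ordered pairs of labeled neighbors that disagree at $w$ is $h^2\big((1-\sigma_w)^2-\sum_b\rho_{wb}^2\big)$. Therefore, the off-diagonal terms contribute at least

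$$\mathbb E\operatorname{avg}_w\Big((1-\sigma_w)^2-\sum_b\rho_{wb}^2\Big)-\delta\ \ge\ 1-2\sigma-2\delta.$$

Here we used (4) and the equality $\mathbb E\operatorname{avg}_w\sigma_w=\sigma$, which follows from biregularity.

Altogether, $\Phi\ge2-2\delta$ for every choice of the $u_i$. By (5),

$$\overline A\le\frac{\beta_0+2\delta}{\sqrt{\beta_0^2+2-2\delta}}.$$

As $\delta\to0$, the right-hand side tends to $\beta_0/\sqrt{\beta_0^2+2}=g(c)$. A sufficiently small $\delta$ proves the theorem. ∎

*The lower endpoint.* For the worst case, we cannot even tell whether all possible data fit almost perfectly or some possible data hardly fit at all.

**Theorem 3.** *For every $\varepsilon\in(0,1/2)$, there is an $r$ such that, already for $d=1$, it is NP-hard to distinguish $\underline A\le\varepsilon$ from $\underline A\ge1-\varepsilon$.*

**Proof.** Let $\delta\le1/2$. Take $R_{(v,a)}=\{(w,\pi_{vw}(a)):vw\in E\}$, so that $k|V|=h|W|$. Let $\Gamma_i$ be the polygonal line with vertices $\psi_i^1,\dots,\psi_i^q$. Choose $\alpha$ so that $h\sqrt\delta\le\beta^2\le2h\sqrt\delta$.

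*Yes-instances.* Choose the $u_i$ according to a perfect labeling. The second term in (6) is then $h-1$. So $\Phi\ge h-\delta\ge h/2$, and (5) gives $A\le2\delta^{1/4}+2\delta$.

*No-instances.* The quantity $(n\Phi)^{1/4}$ is the Schatten 4-norm of the matrix with columns $u_i$. So $\Phi$ is convex, and its maximum is attained at some choice $u_i=\psi_i^{a_i}$. For this choice, Jensen's inequality and (4) give

$$\frac1{k|V|}\sum_{o,o'}p_op_{o'}|R_o\cap R_{o'}|=h\operatorname{avg}_w\sum_b(\mathbb E\rho_{wb})^2\le\delta h.$$

By (6), we always have $\Phi\le1+\delta h+\delta\le3\delta h$. Now (5) yields $\underline A\ge(1+3\sqrt\delta)^{-1/2}$.

A sufficiently small $\delta$ proves the theorem. ∎

*The optimal accuracies.* Call an accuracy *feasible* for an endpoint if, for all fixed $d$ and $r$, some polynomial-time algorithm estimates this endpoint with at most that absolute error.

**Corollary.** *Unless P = NP, the infimum of feasible accuracies is $\frac12$ for $\underline A$ and $\frac12(\sqrt[3]2-1)^{3/2}$ for $\overline A$.*

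**Proof.** For $\underline A$, use the constant estimate $1/2$ and Theorem 3.

Since $g'(c)=2(2-c^2)^{-3/2}$, the difference $c-g(c)$ is largest at $c_0=\sqrt{2-2^{2/3}}$, where it equals $\Delta=(\sqrt[3]2-1)^{3/2}$. The value $A$ from Theorem 1 satisfies $0\le\overline A-A\le\Delta+\varepsilon$. So the estimate $A+\Delta/2$ has error at most $\Delta/2+\varepsilon$. Any accuracy below $\Delta/2$ would distinguish the two cases of Theorem 2 for $c=c_0$ and small $\varepsilon$. ∎

## 4 With Arbitrarily Many Pieces, Quasi-Polynomial Time Is Needed

*Motivations.* When $r$ is unrestricted, our algorithm takes time $\exp(O(\log^2L))$. We now show that the exponent 2 cannot be lowered, even if we accept a much weaker guarantee.

We assume the Exponential Time Hypothesis (ETH). It implies that satisfiability of 3-CNF formulas with $\ell$ clauses cannot be decided in time $2^{o(\ell)}$ [10]. The idea of grouping about $\sqrt\ell$ variables into one is the *birthday repetition* of [1].

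**Theorem 4.** *Assume ETH, and let $\varepsilon\in(0,1/2)$ and $\gamma\in(0,1)$. For $d=1$ and unrestricted $r$, no algorithm distinguishes $\overline A\ge1-\varepsilon$ from $\overline A\le\varepsilon$ in time $\exp(O(\log^{2-\gamma}L))$.*

**Proof.** Fix a rational $\delta\in(0,\varepsilon/3]$. By the Moshkovitz–Raz theorem [14] (see also [13, Theorem 10]), a formula with $\ell$ clauses reduces in polynomial time to distinguishing value 1 from value at most $\delta^2$ for a biregular Label Cover instance with $\ell^{1+o(1)}$ edges and constant $q$. Parallel edges do not matter in this proof, and we may assume that $|V|\ge2$.

Let $\kappa=1/|W|$. Let $b_{v,a}$ be the probability vector of the pair $(w,\pi_e(a))$, where $e=vw$ is a random edge at $v$. For a labeling $a$, the vector $\bar b=\operatorname{avg}_vb_{v,a(v)}$ has coordinates $\kappa\rho_{wb}$. So $\|\bar b\|^2=\kappa$ for a perfect labeling, and $\|\bar b\|^2\le\delta^2\kappa$ for every labeling of a no-instance.

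Put $t=\lceil\sqrt{|W|}/\delta\rceil$. The data points are the $n=|V|^t$ tuples $i=(v_1,\dots,v_t)$. Let $u_i$ range over a polygonal line whose vertices are the $q^t$ points $\frac1t\sum_lb_{v_l,a_l}$. Let $z_i=u_i+\alpha e_i$, where the $e_i$ are new coordinate vectors and the rational number $\alpha$ satisfies $\delta\kappa\le\alpha^2/\sqrt n\le2\delta\kappa$.

The Gram matrix of the $z_i$ is the Gram matrix of the $u_i$ plus $\alpha^2$ times the identity. Hence

$$\|\mu(z)\|^2=\|\mu(u)\|^2+\frac{\alpha^2}n,\qquad\frac{\alpha^2}{\sqrt n}\le\|M(z)\|\le\|M(u)\|+2\delta\kappa.$$

*No-instances.* All vertices occur equally often in the tuples. So $\mu(u)$ is a convex combination of the vectors $\bar b$ of different labelings, and $\|\mu(u)\|^2\le\delta^2\kappa$. Thus $A\le\delta+n^{-1/2}\le2\delta$.

*Yes-instances.* Use one perfect labeling in all tuples, and write $b_v=b_{v,a(v)}$. Then $\mu(u)=\bar b$ and

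$$M(u)=\Big(1-\frac1t\Big)\bar b\,\bar b^T+\frac1t\operatorname{avg}_vb_vb_v^T.$$

Since $0\le\langle b_v,b_{v'}\rangle\le1$, we have

$$\big\|\operatorname{avg}_vb_vb_v^T\big\|^2=\operatorname{avg}_{v,v'}\langle b_v,b_{v'}\rangle^2\le\|\bar b\|^2=\kappa.$$

So $\|M(u)\|\le\kappa+\sqrt\kappa/t\le(1+\delta)\kappa$, and $A\ge1/(1+3\delta)\ge1-\varepsilon$.

The instance has $\log L\le\ell^{1/2+o(1)}$ and is constructed in time $2^{o(\ell)}$. An algorithm as in the statement would therefore decide satisfiability in time $2^{o(\ell)}$, contradicting ETH. ∎

## 5 Conclusion

The two endpoints of the range of KTA behave very differently. The best-case alignment $c$ can be efficiently approached up to $c/\sqrt{2-c^2}$, and unless P = NP this curve is optimal at every point. The worst-case alignment admits no nontrivial accuracy guarantee. For unrestricted piecewise-linear maps, the running time of our algorithm is also essentially optimal under ETH.

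Our lower bounds use one measured quantity per object, but they need a feature map that depends on the instance and whose dimension grows. They do not determine the optimal accuracy for a particular kernel, such as the linear kernel with growing $d$.
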